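# Feasible Rank Vectors for Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completions of a sampled tensor have been used to bound its unknown Tucker or tensor-train (TT) rank. These ranks are vectors, so a completion may lower one component by raising others. We ask which rank vectors can be attained when about $m$ random entries of a generic low-rank $n\times\cdots\times n$ tensor of order $d$ are observed. For the Tucker model we find, up to a constant factor, the sample size at which a competing rank vector is ruled out, whenever each of its components is constant or at least $\log n$. The answer is the minimum of three explicit terms. We also find the sharp threshold at which all competitors are ruled out. It is $(r!\,c_r)^{1/r}n^{d-1-(d-2)/r}$, where $r\ge3$ is the largest component of the true rank and $c_r$ is a hypergraph orientability constant. In contrast, a number of samples linear in $n$ suffices for the completion with the fewest parameters to have the true rank. For the TT model we find the order of the threshold at which all competitors are ruled out, and the sharp constant when all components equal some $r\ge3$.

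**Index Terms.** Tensor completion, rank determination, Tucker rank, tensor-train rank, sampling threshold, hypergraph orientability.

## I. Introduction

In low-rank completion, the missing entries of a matrix or tensor are filled in subject to a rank constraint. For a known rank, sampling patterns that leave finitely many completions are studied in [2]–[4], and about $n\log n$ random entries determine a generic tensor of fixed CP rank [5]. The case of unknown rank is treated for matrices in [6]. Ashraphijuo, Wang and Aggarwal [1] treat several further models, and propose conditions under which the rank of a given completion bounds the true Tucker or TT rank in every component.

However, those conditions concern only completions whose rank is small enough for finite completability. Rank vectors are partially ordered, so the remaining completions need not lie above the true rank. We therefore study the ranks of *all* completions.

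- Theorem 2 gives the order of the sample size that rules out a competing Tucker rank.
- Theorems 3 and 4 give the sample size at which the true Tucker or TT rank becomes the least rank of a completion.
- Proposition 2 shows that a completion bounds the Tucker rank once the number of samples exceeds its number of parameters by a factor $1+\epsilon$. The corresponding probabilistic condition in [1] requires more than $n^{(3d+1)/4}$ samples.

As an example, take an $n\times n\times n$ tensor of Tucker rank $(3,3,3)$, and try to place all its mode-1 fibers in one plane of $\mathbb R^n$. A fiber with at most two observed entries fits any generic plane. The number of other fibers is about $m^3/(6n^4)$, while the plane has about $2n$ degrees of freedom. This suggests that the first component can be lowered until $m$ is of order $n^{5/3}$. We prove that the transition is at $m\approx2.280\,n^{5/3}$. For $n\log n\ll m\ll n^{5/3}$, the price of lowering it is that the other two components grow to order $m/n$.

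We know of no earlier thresholds for this problem. Simultaneous minimization of several ranks is studied in [7] for a block triangular pattern, where a common minimizer always exists. The closest threshold result is due to Peled [8], who shows that a sparse random graph stops being independent in the rigidity matroid at its orientability threshold. We borrow his thinning step, and we use the results of [9] and [10] stated below. Results on generic matrices do not apply directly here, because a flattened low-rank tensor has only $O(n)$ parameters.

Section II describes the models and the problem. Section III treats the rank of a single flattening, Section IV treats rank vectors, and Section V concludes.

## II. Data Models and Problem Statement

### A. Tensor Models

The order $d\ge3$ and the true rank $\underline r$ are fixed, every component of $\underline r$ is at least $2$, and $n\to\infty$. The sampled tensor is $\mathcal U\in\mathbb R^{n\times\cdots\times n}$. A *flattening* is a matrix whose rows are indexed by a subset of the modes and whose columns are indexed by the other modes.

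*1) Tucker Decomposition:* The $i$-th component of the Tucker rank is the rank of the $i$-th matricization, which is the flattening with row mode $i$. The model is
$$\mathcal U(a_1,\dots,a_d)=\langle\mathcal C,\ \mathbf A_1(a_1)\otimes\cdots\otimes\mathbf A_d(a_d)\rangle .$$
Here $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_d}$, $\mathbf A_i(a)$ is row $a$ of $\mathbf A_i\in\mathbb R^{n\times r_i}$, and $r_i\le\prod_{j\ne i}r_j$. Put
$$\dim(\underline s)=\sum_i s_i(n-s_i)+\prod_i s_i .$$
If $\underline s$ is the Tucker rank of some tensor, this is the dimension of the irreducible variety of tensors of rank $\preceq\underline s$, where $\preceq$ is the componentwise order.

*2) TT Decomposition:* The $k$-th component of the TT rank, $1\le k<d$, is the rank of the flattening with row modes $1,\dots,k$. The model is $\mathcal U(a_1,\dots,a_d)=\mathbf G_1(a_1)\cdots\mathbf G_d(a_d)$, where $\mathbf G_k(a)\in\mathbb R^{r_{k-1}\times r_k}$ and $r_0=r_d=1$.

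In both models $\mathcal U$ is *generic*, meaning that its parameters are algebraically independent over $\mathbb Q$. This holds for almost all parameters. It implies that all entries are nonzero and, for large $n$, that the rank is $\underline r$.

### B. Problem Statement

The sampling pattern $\Omega\subseteq[n]^d$ contains each position independently with probability $p$, and $m=pn^d$. A *completion* is any tensor that agrees with $\mathcal U$ on $\Omega$. We write w.h.p. for "with probability tending to one", and $\epsilon\in(0,1)$ is always fixed.

**Definition 1.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A vector $\underline s$ is *feasible* over $\mathbb F$ if some completion over $\mathbb F$ has rank $\preceq\underline s$. The pattern $\Omega$ *certifies the rank* over $\mathbb F$ if, for almost every $\mathcal U$ in the model, every feasible $\underline s$ satisfies $\underline s\succeq\underline r$.

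We want to know when a vector $\underline s\not\succeq\underline r$ stops being feasible, and when $\Omega$ certifies the rank.

By Chevalley's theorem, feasibility over $\mathbb C$ is a constructible condition on the parameters, defined over $\mathbb Q$. For a given $\Omega$, it therefore holds for all generic $\mathcal U$ or for none. Feasibility is monotone in $\Omega$, so we may assume equality in any bound on $m$.

## III. Scalar-Rank Case: A Single Flattening

### A. Excluding Families of Completions

We first show that a tensor with too small a rank component has few entries in common with $\mathcal U$.

**Lemma 1.** There is $\delta=\delta(n)\to0$ such that the following hold for each flattening $\mathbf M$ of $\mathcal U$ that defines a component $\rho$ of $\underline r$.

(a) A complex matrix of rank less than $\rho$ agrees with $\mathbf M$ in at most a fraction $\delta$ of the entries.

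(b) A complex subspace of dimension less than $\rho$ contains at most a fraction $\delta$ of the columns of $\mathbf M$.

*Proof.* Consider a $\rho\times\rho$ minor whose rows differ pairwise in every row mode and whose columns differ pairwise in every column mode. As a polynomial in the parameters, it specializes to every other $\rho\times\rho$ minor. Hence it is nonzero. So $\rho$ rows and $\rho$ columns, drawn independently and uniformly, give a singular submatrix with probability $O(1/n)$.

If the agreement set in (a) has density $\eta$, then two applications of Jensen's inequality show that it contains this submatrix with probability at least $\eta^{\rho^2}$. Thus $\eta^{\rho^2}=O(1/n)$. For (b), replace the columns outside the subspace by zero and apply (a). ∎

Call a tensor *far* if it agrees with $\mathcal U$ in at most a fraction $\delta$ of the entries.

A *test* on $\mathbb C^D$ consists of a polynomial matrix $\Phi(x)$ and a polynomial vector $v(x)$. The point $x$ *passes* if $v(x)$ lies in the column space of $\Phi(x)$. Taking $\Phi=0$ gives polynomial equations. The next lemma combines the idea of sample compression [11] with the Bézout inequality [12].

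**Lemma 2.** Let $T_1,\dots,T_t$ be random members of a finite set of tests in which all minors of $[\Phi\,|\,v]$ have degree at most $\Delta$, where $\Delta\ge1$. Suppose that, given any $T_1,\dots,T_{l-1}$, each $x$ passes $T_l$ with probability at most $\eta\in(0,1]$. Then the probability that some $x$ passes all the tests is at most $2^t\Delta^D\eta^{t-D}$.

*Proof.* For $x$ restricted to an irreducible variety $V$ of dimension $e$, we prove the bound $\deg(V)\,2^t\Delta^e\eta^{t-e}$ by induction on $t$. The case $t=0$ is trivial. Choose $x_0\in V$ at which $\Phi$ and $[\Phi\,|\,v]$ attain their largest ranks on $V$, for every test in the set.

The point $x_0$ passes $T_1$ with probability at most $\eta$. By induction, this case contributes at most half of the bound.

If $x_0$ fails, some minor of $[\Phi\,|\,v]$ of order $\operatorname{rank}\Phi(x_0)+1$ is nonzero at $x_0$. This minor vanishes at every passing point of $V$. Those points therefore lie in irreducible varieties of dimension $e-1$ and total degree at most $\Delta\deg V$. By induction, this case also contributes at most half of the bound. ∎

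**Lemma 3.** (a) Let $m\to\infty$. Consider $e^{O(m)}$ polynomial maps of bounded degree, each in at most $(1-\epsilon)m$ complex variables, whose values are all far tensors. Then w.h.p. none of their values is a completion.

(b) Let $\mathbf M$ be any $N\times L$ flattening of $\mathcal U$. Let $\Phi(x)$ be an $N\times S$ polynomial matrix of bounded degree on $\mathbb C^D$, where $S$ is fixed, $D\to\infty$ and $D=o(L)$. Suppose that every product $\Phi(x)\mathbf Y$ is far. There is a constant $C$ such that, if $m\ge CL(D/L)^{1/(S+1)}$, then w.h.p. no such product is a completion.

*Proof.* (a) Condition on $|\Omega|=t\ge(1-\epsilon/2)m$, which holds w.h.p. There is nothing to prove if $t>\delta n^d$. Otherwise reveal the entries in random order and use each as a test. For each map, Lemma 2 with $\eta=2\delta$ gives the bound $\big(2\Delta(2\delta)^{\epsilon/2}\big)^t=e^{-\omega(m)}$. Take a union bound.

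(b) Take $C^{S+1}=3(S+1)!$. The number of columns with exactly $S+1$ observed entries is binomial with mean $(3+o(1))D$. Reveal $2D$ of these columns in random order. Each gives a test, formed from its observed entries and the corresponding rows of $\Phi$.

Fix $x$. Let $\delta_z$ be the largest fraction of column $z$ that a vector $\Phi(x)y$ matches. The average of $\delta_z$ over $z$ is at most $\delta$. Draw $S+1$ row positions independently and uniformly. For some $l$, the $l$-th drawn row of $\Phi(x)$ lies in the span of the earlier ones. If $x$ passes, every solution $y$ of the first $l-1$ equations then satisfies the $l$-th. For a given $l$, fix such a solution before the $l$-th draw. It satisfies the $l$-th equation with probability at most $\delta_z$.

Hence $x$ passes with probability at most $(S+1)\delta$ when $z$ is uniform. Drawing rows and columns without replacement increases this bound by a factor $1+o(1)$. Apply Lemma 2 with $t=2D$. ∎

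### B. Order of the Threshold

We will construct completions by rescaling rows of factor matrices. The next lemma makes local rescalings compatible.

**Lemma 4.** Let $H_z$ be independent random subsets of a set $V$. Suppose that $\sum_z\Pr(v,v'\in H_z)=o(1/|V|)$ uniformly over $v\ne v'$. Then w.h.p. their incidence graph is a forest. In that case, for any functions $w_z:H_z\to\mathbb R\setminus\{0\}$, some $w:V\to\mathbb R\setminus\{0\}$ is proportional to $w_z$ on each $H_z$.

*Proof.* The expected number of cycles of length $2l$ is at most $(o(1))^l$, uniformly in $l\ge2$. In a forest, the sets can be ordered so that each meets the union of the earlier ones in at most one point. Define $w$ in this order. ∎

**Proposition 1.** Let $\mathbf M$ be an $N\times L$ flattening that defines a component $\rho$ of $\underline r$, transposed if necessary so that $N\le L$. Put $\tau=L(N/L)^{1/\rho}$. If $m\ge C\tau$ for a suitable constant $C$, then w.h.p. $\mathbf M$ has no complex completion of rank less than $\rho$. If $m=o(\tau)$, then w.h.p. it has a real one for every generic $\mathcal U$.

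*Proof.* The first claim follows from Lemmas 1 and 3(a) when $N=L$. When $N<L$, use Lemma 3(b) with $\Phi$ an $N\times(\rho-1)$ matrix of variables.

For the second claim, let $H_z$ be the set of observed rows of column $z$ if there are at least $\rho$ of them, and let it be empty otherwise. Lemma 4 applies because $Lp^2(Np)^{\rho-2}=o(1/N)$. Take a generic $\mathbf X\in\mathbb R^{N\times(\rho-1)}$, put $w_z(i)=\mathbf M(i,z)/\mathbf X(i,1)$, and multiply row $i$ of $\mathbf X$ by $w(i)$. Each column with $H_z\ne\emptyset$ is now matched by a multiple of the first column of $\mathbf X$. The other columns can be matched because any $\rho-1$ rows of $\mathbf X$ are independent. ∎

### C. Sharp Threshold

A hypergraph is *$s$-orientable* if each edge can be assigned to one of its vertices so that no vertex receives more than $s$ edges. Put $Q(x,l)=\Pr(\mathrm{Poisson}(x)\ge l)$. For $r\ge3$, let $\xi$ be the unique solution of $\xi Q(\xi,r-1)=r(r-1)Q(\xi,r)$, and define
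$$c_r=\frac{\xi}{r\,Q(\xi,r-1)^{r-1}},\qquad m_r=(r!\,c_r)^{1/r}\,n^{\,d-1-(d-2)/r}. \tag{1}$$
For example, $c_3\approx1.9764$.

Part (a) of the next lemma is a case of Theorem 1.1 in [9], and part (b) is Lemma 2 in [10].

**Lemma 5.** (a) The random $r$-uniform hypergraph with $n$ vertices and $\lfloor cn\rfloor$ edges is w.h.p. $(r-1)$-orientable if $c<c_r$, and w.h.p. not if $c>c_r$.

(b) Let $a_1,\dots,a_n\in\mathbb R^s$ be generic. For each $(s+1)$-set $e\subseteq[n]$, let $\lambda_e\in\mathbb R^n$ be the linear relation among the $a_i$ with support $e$, which is unique up to scale. A family of these vectors is independent if and only if every nonempty subfamily, of size $f$ say, covers at least $f+s$ vertices.

**Theorem 1.** Let $\mathbf M$ be any matricization in the Tucker model, or the first or last matricization in the TT model. Suppose that it has rank $r\ge3$.

(i) If $m\ge(1+\epsilon)m_r$, then w.h.p. $\mathbf M$ has no complex completion of rank less than $r$.

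(ii) If $m\le(1-\epsilon)m_r$, then w.h.p. it has a real completion of rank less than $r$ for a nonempty open set of parameters, and a complex one for all generic parameters.

*Proof.* Put $s=r-1$ and $L=n^{d-1}$. Write $\mathbf M=\mathbf A\mathbf B^\top$, where the entries of $\mathbf A\in\mathbb R^{n\times r}$ are parameters and those of $\mathbf B$ are nonzero polynomials in the other parameters.

Suppose $m=\kappa m_r$ with $\kappa$ constant. The columns with exactly $r$ observed entries form a hypergraph $H$ on $[n]$, which w.h.p. has $(\kappa^rc_r+o(1))n$ edges. Given their number, the edges are independent and uniform, and w.h.p. they are distinct. Given $H$, their column labels $z(e)$ are uniform without replacement. Columns with more than $r$ observed entries contain $O(L(np)^{r+1})=o(n)$ observed entries in expectation.

*Step 1: there are no small dense sets.* We claim that, for some constant $\gamma>0$, the following holds w.h.p.

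(G) If a nonempty set of observed entries has at least two entries in each row it meets and at least $r$ in each column it meets, then it meets at least $\gamma n$ rows.

Suppose the set has $g$ entries in $v$ rows and $f$ columns. Then $g-f-v\ge g/6$ and $fv/g\le\min(f,v)$. Since $np\le1$ and $L(np)^r=O(n)$, the expected number of such sets is at most
$$\binom nv\binom Lf\binom{fv}{g}p^g\le C^g\Big(\frac nv\Big)^v\Big(\frac nf\Big)^f\Big(\frac{fv}{gn}\Big)^g\le C^g\Big(\frac vn\Big)^{g/6}.$$
The sum over all cases with $v<\gamma n$ is at most $\sum_g g^2\big(C^6\min\{g/n,\gamma\}\big)^{g/6}$. This tends to zero if $C^6\gamma<1$.

*Step 2: proof of (i).* W.h.p. the first $\lfloor(1+\epsilon)c_rn\rfloor$ edges are not $s$-orientable. By Hall's theorem, some vertex set $W$ spans more than $s|W|$ of them. A minimal such $W$ has minimum degree greater than $s$, so $|W|\ge\gamma n$ by (G). Linearly many independent edges remain. Hence w.h.p. $W$ spans at least $s|W|+\gamma'n$ edges of $H$, for a constant $\gamma'>0$.

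Condition on $H$. A completion of rank at most $s$ gives $\mathbf X\in\mathbb C^{W\times s}$ such that $\mathbf M(e,z(e))$ lies in the column space of $\mathbf X(e,:)$ for each edge $e\subseteq W$. The matrix $\mathbf A(e,:)$ is invertible. So, for fixed $\mathbf X$ and $e$, the columns of $\mathbf M$ that satisfy this condition lie in a subspace of dimension at most $s$. Reveal the labels one at a time. By Lemmas 1(b) and 2, a suitable $\mathbf X$ exists with probability at most $e^{O(n)}(2\delta)^{\gamma'n}=o(1)$.

*Step 3: there are few stresses below the threshold.* Let $a_i,b_z\in\mathbb R^s$ be the rows of $\mathbf A$ and $\mathbf B$ without their last coordinates. A *stress* is a vector $\omega\in\mathbb R^\Omega$ such that
$$\sum_i\omega_{iz}a_i=0\ \text{ for all }z,\qquad\sum_z\omega_{iz}b_z=0\ \text{ for all }i .$$
Any $s$ of the $a_i$ are independent, and no $b_z$ is zero. By (G), every nonzero stress has at least $\gamma n$ nonzero entries.

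We show that for $\kappa=1-\epsilon/2$ the stress space w.h.p. has dimension $o(n)$. After discarding the $o(n)$ entries in columns with more than $r$ observations, it becomes the space of relations among the vectors $\lambda_e\otimes b_{z(e)}$, $e\in H$.

Choose an $s$-orientation of $H$, and give the edges assigned to each vertex distinct colors from $[s]$. In a color class $F$, every vertex set $W$ spans at most $|W|$ edges. Let $F'\subseteq F$ be maximal with independent vectors $\lambda_e$. Call $W$ *tight* if it spans exactly $|W|-s$ edges of $F'$.

For $e\in F\setminus F'$, consider the minimal dependent subset of $F'\cup\{e\}$. Its vertex set is tight by Lemma 5(b). It covers each of its vertices at least twice, so by (G) it has at least $\gamma n$ vertices. The count in Lemma 5(b) also shows that two tight sets with at least $s$ common vertices have a tight union. Hence, for large $n$, there are at most $2/\gamma$ maximal tight sets of size at least $\gamma n$. Each spans at most $s$ edges of $F\setminus F'$, so $|F\setminus F'|=O(1)$.

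Now let each $y_e$ be a vector of $s$ variables. The space of relations among the vectors $\lambda_e\otimes y_e$ has dimension $O(1)$, as we see by specializing $y_e$ to the unit vector of its color. Substitute $y_e=b_{z(e)}$ one edge at a time, as is done for randomly punctured codes in [13]. Each substitution lowers the rank by at most one, and does so only if a chosen nonzero minor of maximal order vanishes. That minor is either free of $y_e$ or linear in it. So a loss of rank forces $b_{z(e)}$ into a given proper subspace, which has probability at most $2\delta$ by Lemma 1(b). By Markov's inequality, the total loss is $o(n)$ w.h.p.

*Step 4: proof of (ii).* As in [8], we remove the remaining stresses by thinning. Pass from $\kappa=1-\epsilon/2$ to $\kappa=1-\epsilon$ by deleting entries independently with a constant probability.

Let the stress space before deletion have dimension $\nu=o(n)$. It is supported on $O(n)$ entries. A stress of minimal support is determined up to scale by $\nu-1$ of its zeros among these entries, so there are $e^{o(n)}$ minimal supports. Each survives with probability at most $e^{-cn}$, for a constant $c>0$. Thus w.h.p. no nonzero stress survives.

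The absence of stresses means that $(\mathbf X,\mathbf Y)\mapsto(\mathbf X\mathbf Y^\top)_\Omega$ has surjective differential at the matrices with rows $a_i$ and $b_z$. Its real image therefore contains a neighborhood of the sample obtained by setting the last column of $\mathbf A$ to zero. All nearby parameters admit a real completion of rank at most $s$. They form a Zariski dense set, so the complex claim follows by constructibility. ∎

## IV. Vector-Rank Cases

### A. Tucker-Rank Tensor

#### 1) Deterministic Rank Analysis

When several components are small, the constraints come from dependencies among product vectors. Fix $s_1,\dots,s_k$ with product $S$, and take jointly generic $\mathbf X_i\in\mathbb R^{n\times s_i}$. For a point $\vec a\in[n]^k$, put
$$\phi(\vec a)=\mathbf X_1(a_1)\otimes\cdots\otimes\mathbf X_k(a_k)\in\mathbb R^S .$$
A *circuit* is a minimal set of points whose vectors are dependent. It has at most $S+1$ points. Such dependencies are studied in connection with Kruskal's theorem [14] and tensor codes [15]. We need to bound how often a circuit repeats an index.

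**Definition 2.** Let $P\subseteq[n]^k$. A point $\vec a$ *uses* the index $(i,a_i)$ in mode $i$. An index is *private* if exactly one point of $P$ uses it, and *shared* if several do. Let $\operatorname{rep}_i(P)$ be $|P|$ minus the number of indices used in mode $i$, and put $\operatorname{rep}(P)=\sum_i\operatorname{rep}_i(P)$. The set *varies* in mode $j$ if it uses more than one index there.

A circuit that varies in mode $j$ uses at least $s_j+1$ indices there, since any $s_j$ rows of $\mathbf X_j$ are independent.

**Lemma 6.** Let $Z$ be a circuit with $|Z|\le S$.

(a) If $K=\{i:s_i\ge2\}$, then $\sum_{i\in K}\operatorname{rep}_i(Z)\ge|K|$.

(b) If $Z$ varies in mode $j$ and $s_i\ge2$ for all $i\ne j$, then $\operatorname{rep}(Z)\ge(k-1)s_j$.

(c) If all $s_i\ge2$, and $Z$ varies in mode $j$ and has no private index there, then $\operatorname{rep}(Z)>(k-1)s_j$.

*Proof.* Let $V$ be the span of $\phi(Z)$, so that $\dim V=|Z|-1<S$. We use three facts.

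- If the private factors of a vector in $\phi(Z)$ are replaced by arbitrary vectors, the result stays in $V$. Indeed, the other points span $V$ and do not involve those generic factors. In particular, every point has a shared index in a mode with $s_i\ge2$.
- In mode $i$, at most $2\operatorname{rep}_i(Z)$ points use a shared index.
- For $1\le u<l$, we have $u2^{l-u}\ge2(l-1)$.

(a) Put $l=|K|$. Let $u\ge1$ be the least number of shared indices that a point has in the modes of $K$. Then $|Z|\ge2^{l-u}+1$, so
$$2\sum_{i\in K}\operatorname{rep}_i(Z)\ge u(2^{l-u}+1)\ge2l-1 .$$

(c) Split $Z$ into *layers* $Z_a$ according to the index in mode $j$. Let $u_a$ be the least number of shared indices of a point of $Z_a$, and number the layers so that $u_1\le u_2\le\cdots$. Put $h_a=\max\{|Z_a|,2^{k-u_a}\}$. Since $|Z_a|\ge2$, we have $h_au_a\ge2(k-1)$.

The space $V$ contains $h_a$ independent vectors whose mode-$j$ factor is that of $Z_a$. The factors of the first $s_j$ layers are independent, so $|Z|\ge1+\sum_{a\le s_j}h_a$. Counting shared indices gives
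$$2\operatorname{rep}(Z)\ge\sum_{a\le s_j}|Z_a|u_a+\Big(|Z|-\sum_{a\le s_j}|Z_a|\Big)u_{s_j}>\sum_{a\le s_j}h_au_a\ge2(k-1)s_j .$$

(b) We use induction on $k$ and then on $s_j$, with a specialization of the kind used for secant varieties in [16]. The case $k=1$ is trivial, and the case $s_j=1$ follows from (a). Let $k,s_j\ge2$, and suppose that $\operatorname{rep}(Z)<(k-1)s_j$.

For $T\subseteq Z$, put $\mu(T)=\operatorname{rep}(Z)-\operatorname{rep}(Z\setminus T)$. An index used by $g\ge1$ points of $T$ contributes $g$ to $\mu(T)$ if it is also used outside $T$, and $g-1$ otherwise. Every point has a shared index, so $|T|\le2\mu(T)$. By (a), we can choose a minimal union of layers $T$ with $\mu(T)\ge k-1$.

*Claim 1: deleting coordinate $j$ maps $T$ injectively onto an independent set.*

This is clear if $T$ is one layer, since a layer is a proper subset of $Z$. Otherwise every layer $Z_a\subset T$ satisfies
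$$1\le\mu(Z_a)\le k-2,\qquad\mu(T\setminus Z_a)\le k-2 .$$
Thus $k\ge3$ and $|T|\le4(k-2)\le2^{k-1}$. Two points of $T$ that differ only in mode $j$ would give a layer with $\mu(Z_a)\ge k-1$, so the map is injective.

Write $\operatorname{rep}'=\sum_{i\ne j}\operatorname{rep}_i$. We have $\operatorname{rep}'(Z_a)\le k-3$. Indeed, it is zero if $Z_a$ is a single point, and otherwise mode $j$ contributes to $\operatorname{rep}(Z_a)\le\mu(Z_a)$. Comparing contributions index by index,
$$\operatorname{rep}'(T)\le\operatorname{rep}'(Z_a)+\mu(T\setminus Z_a)\le2k-5 .$$
By induction on $k$, a circuit in the image of $T$ would have at least $2(k-2)$ repetitions. This proves the claim.

*Claim 2: $Z'=Z\setminus T$ is independent when $s_j$ is replaced by $s_j-1$.*

We have $\operatorname{rep}(Z')<(k-1)(s_j-1)$. At most $2\operatorname{rep}(Z')$ points of $Z'$ share an index within $Z'$. Each of the others shares an index with $T$, and there are at most $\mu(T)$ of these. Hence
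$$|Z'|\le2\operatorname{rep}(Z)-\mu(T)\le2(k-1)(s_j-1)+k-3\le2^{k-1}(s_j-1).$$
By induction on $s_j$, no circuit in $Z'$ varies in mode $j$. Each layer is independent, so the claim follows.

Now specialize $\mathbf X_j(a)$ to the first unit vector on the layers of $T$, and to a generic vector with first coordinate zero on the other layers. By the two claims, $\phi(Z)$ becomes independent. It is therefore independent for generic factors, a contradiction. ∎

#### 2) Probabilistic Rank Analysis

The first obstruction to feasibility is the number of parameters.

**Proposition 2.** Let $m\ge n$. W.h.p. no $\underline s\in[n]^d$ with $\underline s\not\succeq\underline r$ and $\dim(\underline s)\le(1-\epsilon)m$ is feasible over $\mathbb C$.

*Proof.* A tensor of rank $\preceq\underline s$ has a Tucker decomposition in which some $s_i$ rows of the $i$-th factor form an identity matrix. Each choice of these rows gives a map of degree at most $d+1$ in $\dim(\underline s)$ variables. Over all $\underline s$ there are at most $2^{dn}$ choices. Apply Lemmas 1 and 3(a). ∎

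**Corollary 1.** If $m\ge(1+\epsilon)\dim(\underline r)$, then w.h.p. every completion that minimizes $\dim(\operatorname{rank})$ has rank exactly $\underline r$.

*Proof.* Its rank $\underline s$ satisfies $\dim(\underline s)\le\dim(\underline r)$, so $\underline s\succeq\underline r$ by Proposition 2. A proper inclusion of irreducible varieties raises the dimension, so $\underline s=\underline r$. ∎

Modes with large rank will be handled by interpolation.

**Lemma 7.** Fix $q\ge2$ and $c>0$. Let $\Lambda\subseteq[n]^q$ contain each point independently with the same probability, and have expected size at most $m\le n^{q-c}$. Suppose that
$$c\log n\le t_1\le\cdots\le t_q\le n,\qquad t_q=O(t_1\cdots t_{q-1}),\qquad m=o(nt_q+t_1\cdots t_q).$$
Then w.h.p. every real array on $\Lambda$ has a real completion of Tucker rank $\preceq\underline t$.

*Proof.* Let $b$ be a large constant. Let $W_1\subseteq\mathbb R^n$ consist of the polynomials of degree less than $t_1$. For $i\ge2$, cut $[n]$ into $\lfloor t_i/b\rfloor$ nearly equal intervals, and let $W_i$ consist of the functions that are polynomials of degree less than $b$ on each interval. Then $\dim W_i\le t_i$.

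Consider a random subset of $[n]^k$ of the same type, with expected size at most $m'$, where $m'=o(t_1\cdots t_k)$ and $m'\le n^{k-c}$. We claim that $W_1\otimes\cdots\otimes W_k$ interpolates all data on it with probability $1-o(1/n)$.

A *cell* is the product of $[n]$ with one interval in each of the modes $2,\dots,k$. Its expected number of points is $O(m'/(t_2\cdots t_k))$. This is $o(t_1)$. It is also $O(n^{1-c/k})$, because $t_2\cdots t_k\ge(m')^{1-1/k}$. By binomial tail bounds, with probability $1-o(1/n)$ every cell has at most $t_1$ points, and at most $b$ of them have any given first coordinate.

Each point can then be isolated by a product function. The first factor vanishes at the other first coordinates that occur in its cell. The product of the other factors vanishes outside the cell and at the at most $b-1$ remaining points. This proves the claim.

If $t_1\cdots t_q\ge nt_q$, apply the claim with $k=q$. Otherwise $m/n=o(t_q)$, and we apply it with $k=q-1$ to the $n$ subsets obtained by fixing the last coordinate. W.h.p. each of these has at most $t_q$ points. So $t_q$ generic elements of $W_1\otimes\cdots\otimes W_{q-1}$ span a space that interpolates on all of them, which bounds the last rank by $t_q$. ∎

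We now specify the competing rank vectors $\underline s=\underline s(n)$.

**Assumption $\mathcal A$:** We have $\underline s\not\succeq\underline r$ and $1\le s_i\le\min\{n,\prod_{j\ne i}s_j\}$ for all $i$. There is a fixed set $I$ of modes such that $s_i$ is constant for $i\in I$ and $s_i\ge\log n$ for $i\notin I$.

The bounds $1\le s_i\le\min\{n,\prod_{j\ne i}s_j\}$ hold for the Tucker rank of every nonzero tensor. They imply that $|I|\ne d-1$.

Let $I_-=\{i\in I:s_i<r_i\}$ be the set of deficient modes. If some $s_i$ equals $1$, put $J=\{i:s_i=1\}$. Otherwise put $J=\{j\}$, where $j\in I_-$ minimizes $s_j$. For $K\subseteq I$, define
$$\alpha(K)=d-|K|-\frac{d-|K|-1}{1+\prod_{i\in K}s_i}.$$
Put $\tau(\underline s)=\dim(\underline s)$ if $I=[d]$, and otherwise
$$\tau(\underline s)=\min\big\{\dim(\underline s),\ n^{\alpha(J)},\ n^{\alpha(I)}\big\}. \tag{2}$$

**Theorem 2.** Under Assumption $\mathcal A$, there is a constant $C$ such that the following hold.

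(i) If $m\ge C\tau(\underline s)$, then w.h.p. $\underline s$ is not feasible over $\mathbb C$.

(ii) If $m=o(\tau(\underline s))$, then w.h.p. $\underline s$ is feasible over $\mathbb R$ for every generic $\mathcal U$.

*Proof.* (i) Proposition 2 handles the term $\dim(\underline s)$. For $K\in\{J,I\}$, apply Lemma 3(b) to the flattening with row modes $K$. Take $\Phi=\bigotimes_{i\in K}\mathbf X_i$, where $\mathbf X_i$ is an $n\times s_i$ matrix of variables. Here $D=\Theta(n)$ and $L=n^{d-|K|}\ge n^2$. Every product $\Phi\mathbf Y$ is far, because $K$ contains a deficient mode.

(ii) If $I=[d]$, then $m=o(n)$. By Lemma 4, the incidence graph of observed entries and their indices is w.h.p. a forest. Order the entries so that each has a new index. Solving for one factor at a time gives a completion of rank one.

Now put $k=|I|$, $q=d-k\ge2$, $S=\prod_{i\in I}s_i$ and $\sigma=\min_{i\in I_-}s_i$. Write positions as $(\vec a,z)\in[n]^k\times[n]^q$. The *slice* $P_z$ is the set of $\vec a$ for which $(\vec a,z)$ is observed. Choose generic $\mathbf X_i\in\mathbb R^{n\times s_i}$ for $i\in I$, taking the first $r_i$ columns to be $\mathbf A_i$ when $i\notin I_-$. All other entries are algebraically independent of the parameters of $\mathcal U$. Call a circuit *active* if it varies in a deficient mode.

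*Step 1: active circuits are rare.* Put $\theta=q-\min\{\alpha(J),\alpha(I)\}$, so that $n^kp=o(n^{-\theta})$. The definition of $\alpha$ gives
$$\theta(S+1)\ge q-1,\qquad\theta(\sigma+1)+(k-|J|)\sigma\ge q-1 . \tag{3}$$
In particular $\theta>0$, and w.h.p. all slices have size at most some constant $b$.

Define the *cost* of $P\subseteq[n]^k$ to be $\theta|P|+\operatorname{rep}(P)$. For fixed $g$ and $h$, there are $O(n^{kg-h})$ sets with $g$ points and $h$ repetitions. So the expected number of occurrences, in all slices, of sets of bounded size and cost at least $y$ is $o(n^{q-y})$.

Every active circuit $Z$ has cost at least $q-1$. For $|Z|=S+1$, this is the first inequality in (3). For $|Z|\le S$, we have $|Z|\ge\sigma+1$ and $\operatorname{rep}(Z)\ge(k-|J|)\sigma$, so the second inequality applies. The bound on $\operatorname{rep}(Z)$ comes from Lemma 6(a) if $\sigma=1$. If $\sigma\ge2$, then all $s_i\ge2$, and it comes from Lemma 6(b). Hence the expected number of slices that contain an active circuit is $o(n)$.

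If an active circuit $Z$ has no private index in a deficient mode, its cost is at least $q$. For $|Z|=S+1$, this holds because $\operatorname{rep}(Z)\ge1$. For $|Z|\le S$ and $\sigma=1$, a mode of $J$ supplies one more repetition. For $|Z|\le S$ and $\sigma\ge2$, use Lemma 6(c). The cost is also at least $q$ for an active circuit together with a further point that uses one of its indices. Therefore w.h.p. the following holds.

(P) Every active circuit in a slice has an index in a deficient mode that is private in the whole slice.

*Step 2: fitting one slice.* Multiply each row $\mathbf X_i(a)$, $i\in I_-$, by a nonzero weight, and let $\tilde\phi$ denote the resulting product vectors. This does not change the circuits. We want $Y_z\in\mathbb R^S$ such that
$$\langle Y_z,\tilde\phi(\vec a)\rangle=\mathcal U(\vec a,z),\qquad\vec a\in P_z . \tag{4}$$

On a set with no active circuit, (4) is solvable for all weights. It suffices to check consistency on each circuit. There the deficient coordinates are constant, so the relation is one among the vectors $\bigotimes_{i\in I\setminus I_-}\mathbf X_i(a_i)$. The data are a fixed linear function of these vectors, because $\mathbf X_i$ contains $\mathbf A_i$.

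Next we show that a slice satisfying (P) can be fitted for some weights. Remove every point that has a private index in a deficient mode. The remainder $P'$ has no active circuit. Solve (4) on $P'$ with all weights equal to one. We claim that a general solution has $\langle Y_z,\phi(\vec b)\rangle\ne0$ at each removed point $\vec b$.

This is clear if $\phi(\vec b)$ is outside the span of $\phi(P')$. Otherwise write $\phi(\vec b)=\sum_{\vec a\in P'}\lambda_{\vec a}\phi(\vec a)$, with coefficients rational in the $\mathbf X_i$. The value in question is $\sum\lambda_{\vec a}\mathcal U(\vec a,z)$. It is a polynomial in $\mathcal C$ and the $\mathbf A_i$ with $i\notin I\setminus I_-$, which are generic over the field generated by the $\mathbf X_i$. These parameters can be specialized so that $\mathcal U(\cdot,z)$ is the first coordinate of $\phi$. The value then becomes the first coordinate of $\phi(\vec b)$, which is nonzero. This proves the claim.

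Each removed point can now be fitted by choosing a nonzero weight for one of its private deficient indices.

*Step 3: fitting all slices.* Let $H_z$ be the set of deficient indices used by $P_z$ if $|P_z|\le b$ and $P_z$ contains an active circuit, and let it be empty otherwise. These sets are independent. By Step 1 and invariance under permutations of the indices in each mode,
$$\sum_z\Pr(v,v'\in H_z)=o(n)\cdot O(n^{-2})\qquad(v\ne v').$$
Multiplying all the weights of a slice by one nonzero constant preserves the solvability of (4). By Lemma 4 and Step 2, one choice of weights therefore makes (4) solvable for all $z$.

*Step 4: the large modes.* The coordinates of the vectors $Y_z$ form $S$ real arrays on $\Lambda=\{z:P_z\ne\emptyset\}$. Apply Lemma 7 with the ranks $t_i=\lfloor s_i/S\rfloor$, $i\notin I$. Its hypotheses follow from Assumption $\mathcal A$, $m=o(\dim(\underline s))$ and $m=o(n^{q-\theta})$. We obtain completions $\mathcal Y_1,\dots,\mathcal Y_S$ of these arrays. The tensor $\sum_{l=1}^S\tilde\phi_l(\vec a)\mathcal Y_l(z)$ agrees with $\mathcal U$ on $\Omega$ and has rank $\preceq\underline s$. ∎

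**Remark 1.** Each of the three terms in (2) can be the only smallest one. The table gives examples for $\underline r=(3,\dots,3)$ and $\log n\le R\le n$.

| Competing rank $\underline s$ | Order of $\tau(\underline s)$ |
|---|---|
| $(1,R,R)$ | $\min\{nR,\ n^{3/2}\}$ |
| $(2,R,R)$ | $\min\{nR,\ n^{5/3}\}$ |
| $(2,n,n,n)$ | $n^{7/3}$ |
| $(2,3,n,n)$ | $n^{13/7}$, from $\alpha(I)$ |
| $(1,3,n,n,n,n)$ | $n^{3}$, from $\alpha(J)$ |

The next theorem locates the point at which the last competitor disappears.

**Theorem 3.** Let $r=\max_i r_i\ge3$, and let $m_r$ be given by (1). The following hold over both $\mathbb R$ and $\mathbb C$.

(i) If $m\ge(1+\epsilon)m_r$, then w.h.p. $\Omega$ certifies the Tucker rank.

(ii) If $m\le(1-\epsilon)m_r$, then w.h.p. it does not.

If instead $r=2$, then w.h.p. certification holds for $m\ge Cn^{d/2}$ and fails for $m=o(n^{d/2})$.

*Proof.* The rank is certified exactly when, for almost every $\mathcal U$, no matricization has a completion of smaller rank. Apply Theorem 1 to the modes with $r_i=r$. By Proposition 1, every other mode needs only $O(n^{d-1-(d-2)/r_i})=o(m_r)$ samples. For $r=2$, use Proposition 1 alone. ∎

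**Corollary 2.** Let $r\ge3$ and $(1+\epsilon)\dim(\underline r)\le m\le(1-\epsilon)m_r$. Then w.h.p. $\underline r$ is a minimal rank among the complex completions, but no completion minimizes all components simultaneously.

*Proof.* Minimality follows from Corollary 1, so a least rank would have to equal $\underline r$. Theorem 1(ii) excludes this. ∎

### B. TT-Rank Tensor

For the TT rank $\underline r=(r_1,\dots,r_{d-1})$, put
$$\beta=\frac d2+\max_{1\le k<d}\,|d-2k|\Big(\frac12-\frac1{r_k}\Big).$$

**Theorem 4.** Over both $\mathbb R$ and $\mathbb C$, w.h.p. $\Omega$ certifies the TT rank if $m\ge Cn^\beta$ for a suitable constant $C$, and does not if $m=o(n^\beta)$. If all components equal $r\ge3$, statements (i) and (ii) of Theorem 3 hold for the TT rank with the same $m_r$.

*Proof.* Apply Proposition 1 to the $k$-th flattening, with $N=n^{\min(k,d-k)}$ and $L=n^{\max(k,d-k)}$. The largest of the resulting thresholds is $n^\beta$. If all components equal $r\ge3$, the maximum is attained only at $k=1$ and $k=d-1$. These flattenings are the first and last matricizations, up to transposition, so Theorem 1 applies. ∎

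## V. Conclusions

A sampled low-rank tensor has completions with incomparable ranks over a polynomially long range of sample sizes. For the Tucker model, formula (2) gives the order at which each competitor is ruled out, and formula (1) gives the sharp point at which all of them are. Finding the Tucker rank by minimizing the number of parameters takes $O(n)$ samples, while certifying each component against all completions takes polynomially more. For the TT model we obtained the order of the certification threshold, and its constant when all components equal some $r\ge3$.

Two points remain open. Theorem 2 does not give constants, and it does not cover components that grow more slowly than $\log n$. Also, for $m$ a constant fraction of $m_r$, we obtain real competitors only for an open set of tensors. We do not know whether they exist there for every generic tensor, as they do when $m=o(m_r)$.
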